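# Normalized power priors always discount in finite dimension, but can pool in infinite dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A normalized power prior lets the data determine the power $\alpha$ to which a historical likelihood is raised. In normal, binomial and generalized linear models, the posterior of $\alpha$ is known to remain diffuse even for large and identical data sets, and the same has been conjectured for other models. We determine how far this conjecture holds. For a log-concave likelihood with $k$ parameters and a flat initial prior, no current data can move a $\mathrm{Be}(p,q)$ prior beyond $\mathrm{Be}(p+k,q)$, and this bound is sharp. In any model of Hellinger doubling dimension $d$, with any proper initial prior and any sample sizes, compatible data typically leave $1-\alpha$ at least of order $1/(d\log d)$. This order is also sharp. Conversely, when Kullback–Leibler divergence and squared Hellinger distance are comparable, every model of infinite dimension permits asymptotically complete pooling under suitable initial priors.

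## 1 Introduction

The power prior (Ibrahim and Chen, 2000) turns historical data $D_0$ into a prior for the analysis of current data $D$. Let $L_0$ and $L$ be the two likelihoods and let $\Pi$ be an initial prior for the parameter $\theta\in\Theta$. The power prior has $\Pi$-density
$$g_\alpha(\theta)=\frac{L_0(\theta)^\alpha}{Z(\alpha)},\qquad Z(\alpha)=\int L_0^\alpha\,\mathrm d\Pi .$$
At $\alpha=1$ the two data sets are pooled, while smaller values discount the historical one.

The normalized power prior (Duan et al., 2006; Neuenschwander et al., 2009) adds a prior $\pi$ for $\alpha$, which we take to be $\mathrm{Be}(p,q)$ throughout. The amount of borrowing is then governed by
$$\pi(\alpha\mid D,D_0)\propto m(\alpha)\,\mathrm{Be}(\alpha\mid p,q),\qquad m(\alpha)=\int L\,g_\alpha\,\mathrm d\Pi. \tag{1}$$

One would like (1) to concentrate at zero under conflict and at one under agreement. The first property holds in broad classes of parametric models (Shen et al., 2026; Oliveira et al., 2026). Pawel et al. (2023) discovered that the second fails. In the normal model, and approximately in the binomial model, the posterior is at best $\mathrm{Be}(p+1/2,q)$. They conjectured that the obstruction extends to other models. Shen et al. (2026) confirmed this asymptotically for exponential families and generalized linear models with matching sufficient statistics. They also noted that their limit approaches a point mass at one as the number of covariates grows. These results on agreement rest on closed forms or large-sample expansions.

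Here we show that the cause is finite dimension, measured in Hellinger distance. We prove the conjecture for all finite-dimensional models of independent and identically distributed observations, on average over an arbitrary initial prior. The bound is explicit, holds for all sample sizes, and requires neither smoothness nor identifiability. Under a standard condition on divergences, we also prove that finite dimension is necessary for such a bound.

Section 2 finds the exact best case over all current data and bounds it in log-concave models. Sections 3 and 4 treat models of finite and infinite dimension, and Section 5 discusses the results. The longer arguments are in the appendices. For illustration we use the historical trial from Pawel et al. (2023), with 214 events among 302 patients on Fidaxomicin and 198 among 327 on Vancomycin (Louie et al., 2011).

## 2 Arbitrary current data

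In this section the data are fixed and $\Pi$ may be improper. Assume that $L_0$ is bounded and scaled to have $\Pi$-essential supremum one, that $Z(\alpha)<\infty$ for $\alpha>0$, and that (1) is proper. For densities on $(0,1)$, write $\pi_1\preceq\pi_2$ if $\pi_1/\pi_2$ is nonincreasing. This likelihood ratio order implies that the mean and all upper tail probabilities of $\pi_1$ are at most those of $\pi_2$.

Since $L_0\le1$, the product $Z(\alpha)m(\alpha)=\int L\,L_0^\alpha\,\mathrm d\Pi$ is nonincreasing in $\alpha$. Hence, for every current data set,
$$\pi(\cdot\mid D,D_0)\preceq\pi^*,\qquad \pi^*(\alpha)\propto\frac{\mathrm{Be}(\alpha\mid p,q)}{Z(\alpha)}. \tag{2}$$

### 2.1 Mirrored data

Suppose the current data mirror the historical data with relative sample size $c$, so that $L=L_0^c$. Then $Z(\alpha)m(\alpha)=Z(\alpha+c)$. For $c\ge 1$, the $g_c$-probability of $\{L_0\le1-\varepsilon\}$ is at most
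$$\frac{(1-\varepsilon)^{c-1}Z(1)}{(1-\varepsilon/2)^{c}\,\Pi(L_0>1-\varepsilon/2)},$$
which vanishes as $c\to\infty$. Therefore $Z(\alpha+c)/Z(c)\to1$ uniformly in $\alpha\in(0,1]$, and the posterior converges to $\pi^*$ in total variation. Thus $\pi^*$ is the exact best case.

The best case depends on the initial prior. Take the normal likelihood $L_0(\theta)=\exp(-n_0\theta^2/2)$ and the initial density $\exp(-1/\theta^2)$. Then $Z(\alpha)\propto\alpha^{-1/2}\exp(-\sqrt{2\alpha n_0})$, so $\pi^*$ concentrates at one as $n_0\to\infty$. A general impossibility result must therefore restrict the initial prior, as we do next, or allow exceptional parameter values, as in Section 3.

### 2.2 Log-concave likelihoods

Let $\Theta\subseteq\mathbb R^k$ be convex and let $L_0$ be log-concave with maximum $L_0(\hat\theta_0)=1$. Let $\Pi$ have a bounded log-concave density $\pi_0$ with $\pi_0(\hat\theta_0)>0$, and put
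$$\kappa=\log\{\sup\pi_0/\pi_0(\hat\theta_0)\}.$$
A flat initial prior has $\kappa=0$. For $t\in(0,1)$, restrict the integral defining $Z(\alpha)$ to the points $\hat\theta_0+t(u-\hat\theta_0)$ with $u\in\Theta$. Log-concavity and $\log t\le t-1$ give
$$Z(\alpha)\ge t^k\int L_0(u)^{\alpha t}\pi_0(u)^t\pi_0(\hat\theta_0)^{1-t}\,\mathrm du\ge t^ke^{-\kappa(1-t)}Z(\alpha t)\ge t^{k+\kappa}Z(\alpha t).$$
So $\alpha^{k+\kappa}Z(\alpha)$ is nondecreasing. Together with (2), this proves the following.

**Theorem 1.** *Under the above conditions, for all sample sizes and all current data,*
$$\pi(\cdot\mid D,D_0)\preceq\pi^*\preceq\mathrm{Be}(p+k+\kappa,\,q).$$

The term $k$ cannot be reduced. Let each observation have $k$ independent coordinates with densities $e^{-(x-\theta_j)}1\{x\ge\theta_j\}$, and let the initial prior be flat. Then $Z(\alpha)=(\alpha n_0)^{-k}$, so $\pi^*=\mathrm{Be}(p+k,q)$.

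Theorem 1 covers logistic, probit and Poisson regression whenever the historical maximum likelihood estimate exists and is unique. It also gives an exact result for the binomial model with $0<x_0<n_0$ successes and initial prior $\mathrm{Be}(0,0)$, which is flat in the log odds. There $\alpha Z(\alpha)$ has a positive limit as $\alpha\downarrow0$, so $\pi^*\preceq\mathrm{Be}(p+\lambda,q)$ holds if and only if $\lambda\ge1$. The shift $1/2$ obtained from Stirling's formula is therefore not an exact bound in this order. Table 1 shows the consequences for the example.

**Table 1.** Bounds valid for every possible current trial, with flat priors for the log odds and a uniform prior for $\alpha$.

| Historical data | Bounding distribution | Posterior mean of $\alpha$ | $\Pr(\alpha>0.9\mid D,D_0)$ |
|---|---|---|---|
| Fidaxomicin arm | $\mathrm{Be}(2,1)$ | $\le 2/3$ | $\le0.190$ |
| Both arms | $\mathrm{Be}(3,1)$ | $\le 3/4$ | $\le0.271$ |

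## 3 Models of finite dimension

Now let $\{P_\theta:\theta\in\Theta\}$ be any family with jointly measurable densities $f_\theta(x)$, and let $\Pi$ be any probability measure. Draw $\theta$ from $\Pi$, and then draw independent samples $D_0$ and $D$ of sizes $n_0$ and $n$ from the same $P_\theta$. Complete pooling is then the correct Bayesian analysis. We measure how nearly it is achieved by
$$\rho(\delta)=\mathrm E\{\Pr(\alpha>1-\delta\mid D,D_0)\}.$$
The expectation refers to this sampling scheme, and the inner probability to (1).

Let $h^2(\theta,\theta')=\int(\sqrt{f_\theta}-\sqrt{f_{\theta'}})^2$ be the squared Hellinger distance, and let $B(\theta,r)$ be the closed Hellinger ball. A set $S\subseteq\Theta$ has *dimension at most $d$* if, for every $r>0$, its intersection with any ball of radius $2r$ can be covered by at most $2^d$ balls of radius $r$. This doubling dimension is a version of the metric dimension of Le Cam (1973) and Birgé (1983).

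Our analysis is based on the ratio $W(\alpha)=g_\alpha(\theta)/g_1(\theta)$ at the data-generating $\theta$. It is almost surely positive, with $W(1)=1$. Since $Z$ is log-convex by Hölder's inequality, $\log W$ is concave. Bayes' theorem gives
$$\frac{m(\alpha)}{m(1)}=\mathrm E\{W(\alpha)\mid D,D_0\},\qquad \mathrm E\,W(\alpha)=1. \tag{3}$$
If $\Pi$ is supported on finitely many distinct distributions, then $L(\theta')/L(\theta)\to0$ almost surely as $n\to\infty$ for each support point $\theta'\ne\theta$. In that case, almost surely and in total variation,
$$\pi(\alpha\mid D,D_0)\longrightarrow\frac{W(\alpha)\,\pi(\alpha)}{\int W\,\mathrm d\pi}. \tag{4}$$
Lee et al. (2025) give the analogous limit for regular models.

### 3.1 A bound for all sample sizes

Fix $0<\delta\le s\le1/2$ and let $\pi_s$ be $\pi$ conditioned on $[1-s,1]$. Define
$$U=\int\frac{m(\alpha)}{m(1)}\,\mathrm d\pi_s,\qquad V=\int_{\alpha>1-\delta}\frac{m(\alpha)}{m(1)}\,\mathrm d\pi_s .$$
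Because $V\le U$,
$$\Pr(\alpha>1-\delta\mid D,D_0)\le V/U\le V+(1-U)^+ .$$
By (3), $\mathrm EV=\pi_s(\alpha>1-\delta)$. Put $\Delta=\{-\log W(1/2)\}^+$. Concavity gives $W(\alpha)\ge e^{-2s\Delta}$ on $[1-s,1]$, so (3) and Jensen's inequality yield $\mathrm E(1-U)^+\le \mathrm E\min(1,2s\Delta)$.

Appendix A shows that, for any measurable $S$ of dimension at most $d$,
$$2\,\mathrm E(\Delta\,1\{\theta\in S\})\le A_d,\qquad A_d=(d+1)\{7+\log(d+2)\}. \tag{5}$$
Consequently,
$$\rho(\delta)\le\Pi(\Theta\setminus S)+\frac{\pi(\alpha>1-\delta)}{\pi(\alpha\ge1-s)}+sA_d . \tag{6}$$
For the beta prior, the middle term is at most $2^{|p-1|}(\delta/s)^q$. If $A_d\delta\le1$, the choice $s=(A_d\delta)^{q/(q+1)}/A_d$ is admissible and gives the following bound. If $A_d\delta>1$, the bound is trivial.

**Theorem 2.** *For every model, every proper initial prior, all $n_0,n\ge1$, and every measurable $S\subseteq\Theta$ of dimension at most $d$,*
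$$\rho(\delta)\le\Pi(\Theta\setminus S)+\bigl(1+2^{|p-1|}\bigr)(A_d\,\delta)^{q/(q+1)} .$$

For example, with $S=\Theta$ and a uniform prior for $\alpha$, we have $\rho(\delta)\le2\sqrt{A_d\delta}$.

### 3.2 Models covered

Finite unions of finite-dimensional sets are finite-dimensional. Hence, whenever $\Pi$ is carried by countably many measurable sets of finite dimension, Theorem 2 gives
$$\lim_{\delta\downarrow0}\ \sup_{n_0,n}\ \rho(\delta)=0. \tag{7}$$
Fix any sequence of sample sizes. By (7) and Fatou's lemma, the parameters under which the posterior of $\alpha$ converges in probability to a point mass at one form a $\Pi$-null set.

The condition is mild. Every model on a sample space with $N$ points has dimension at most $N\log_25$, by a volume argument for the vectors $\sqrt{f_\theta}\in\mathbb R^N$. This includes latent class models and other unidentifiable or singular models.

Next, let $\Theta\subseteq\mathbb R^k$ and $\nu>0$. Suppose that each $\theta$ admits an integer $j$ such that
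$$j^{-1}\|\theta-\theta'\|^\nu\le h(\theta,\theta')\le j\|\theta-\theta'\|^\nu\qquad\text{whenever }\|\theta-\theta'\|\le1/j .$$
Sort the parameters by $j$, and cut each class into countably many pieces of Euclidean diameter at most $1/j$. Within one piece, a Hellinger ball of radius $2r$ contains at most $\{1+2(4j^2)^{1/\nu}\}^k$ points that are more than $r$ apart. Each piece therefore has finite dimension. Its Hellinger closure is measurable and has at most twice that dimension.

So (7) holds for every proper initial prior in such a model. With $\nu=1$, this covers all models that are differentiable in quadratic mean with nonsingular Fisher information. With $\nu=1/2$, it covers irregular models such as the uniform location family. Countable unions of these models are covered as well.

### 3.3 Sharpness

Theorem 2 says that $1-\alpha$ is rarely of smaller order than $1/(d\log d)$. Appendix B shows that this order cannot be improved, not even by removing the logarithm.

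**Proposition 1.** *Let $\alpha$ have a uniform prior. For every $\varepsilon>0$ there is $C<\infty$ such that, for arbitrarily large $d$, some model of dimension at most $d$, some initial prior and some sample sizes satisfy*
$$\rho\{C/(d\log d)\}\ge1-\varepsilon .$$

## 4 Models of infinite dimension

For the converse, assume that for some $\beta\ge1$
$$\mathrm{KL}(P_\theta\,\|\,P_{\theta'})\le\beta\,h^2(\theta,\theta')\qquad\text{for all }\theta,\theta'. \tag{8}$$
This condition is familiar from minimax theory (Yang and Barron, 1999). It holds if the density ratios are uniformly bounded, and in Gaussian shift models with a bounded parameter set.

Suppose that $\Theta$ does not have finite dimension, and fix $a\in(0,1)$. Appendix C provides a constant $\gamma=\gamma(a,\beta)>0$ with the following property. For every $K\ge1$ there are a sample size $n_0\ge K/2$ and a uniform prior on finitely many distinct distributions such that
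$$\mathrm E\sqrt{W(a)}\le5e^{-\gamma K}. \tag{9}$$

If $W(a)\le1$, concavity of $\log W$ gives $W(\alpha)\le W(a)$ for $\alpha\le a$, and $W(\alpha)\ge\sqrt{W(a)}$ for $\alpha\ge(1+a)/2$. The limit in (4) therefore assigns to $(0,a]$ a probability of at most
$$\sqrt{W(a)}\big/\pi\{\alpha\ge(1+a)/2\}.$$
This bound is trivially true if $W(a)>1$. Taking expectations,
$$\liminf_{n\to\infty}\rho(1-a)\ge1-\frac{5e^{-\gamma K}}{\pi\{\alpha\ge(1+a)/2\}} .$$
Letting $K\to\infty$ and combining with Theorem 2 gives a dichotomy.

**Theorem 3.** *Assume (8), and let $\bar\rho(\delta)$ be the supremum of $\rho(\delta)$ over all proper initial priors and all sample sizes.*

1. *If $\Theta$ has finite dimension, then $\bar\rho(\delta)\to0$ as $\delta\downarrow0$.*
2. *Otherwise, $\bar\rho(\delta)=1$ for every $\delta\in(0,1)$.*

Any model containing arbitrarily large sets of equidistant distributions has infinite dimension. An example satisfying (8) is the Gaussian sequence model on a bounded ellipsoid with infinitely many positive axes, however fast these decay.

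Condition (8) cannot simply be dropped. Let $P_j$ be uniform on the points of $[0,1]$ whose $j$th binary digit is zero. These distributions are equidistant, so the dimension is infinite. However, $L_0$ takes only the values $0$ and $2^{n_0}$. Thus $g_\alpha$ does not depend on $\alpha$, and the posterior of $\alpha$ equals its prior.

## 5 Discussion

The conjecture of Pawel et al. (2023) holds in every finite-dimensional model, in the sense of Theorem 2. Among models satisfying (8), these are exactly the models in which discounting persists uniformly over initial priors and sample sizes. In log-concave models, Theorem 1 gives a ceiling that can be computed before any current data are collected.

The closest finite-sample result we know is Theorem 2.2 of Shen et al. (2026): in the normal model, equal sample means give the stochastically largest posterior. Ye et al. (2022) give conditions for the posterior mode to equal one, which is compatible with our bounds on posterior mass. Pawel et al. (2023) explained their finding by the difficulty of estimating heterogeneity from two studies. Our results suggest that what counts is the number of directions in which the two studies can be compared.

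Several tools are borrowed. The scaling argument in Section 2.2 is standard in convex geometry (see Fradelizi et al., 2016, for related inequalities). Bounding integrated likelihood ratios by Hellinger affinities follows Haussler and Opper (1997) and Bhattacharya et al. (2019). The covering inequality (10) is a standard device in nonparametric regression (Györfi et al., 2002). Appendix B uses the polynomial construction of Joffe (1974), and Appendix C uses a second-moment comparison of the kind found in Ingster and Suslina (2003).

Theorems 2 and 3 average over the initial prior, and Section 2.1 shows how a prior that is very thin near the estimate can behave differently. In the second case of Theorem 3, the initial prior depends on the desired accuracy and $n$ is taken large relative to $n_0$. We have not determined whether a prescribed ratio $n/n_0$ always suffices, or which fixed nonparametric priors permit complete pooling.

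## Appendix A Proof of inequality (5)

Write $\tilde Z(\alpha)=\int\{L_0(\theta')/L_0(\theta)\}^\alpha\,\Pi(\mathrm d\theta')$, so that $W(\alpha)=\tilde Z(1)/\tilde Z(\alpha)$. Fix $u\in(0,1]$ and put $r=u/\sqrt{n_0}$ and $v(\theta)=\Pi\{B(\theta,r)\}$. Finitely many balls of radius $r/2$ cover $S$, so $v>0$ almost everywhere on $S$.

**Lower bound for $\tilde Z(1)$.** Let $\bar P$ be the mixture of $P_{\theta'}^{n_0}$ under $\Pi$ conditioned on $B(\theta,r)$. Each component is within total variation distance $\sqrt{n_0}\,r=u$ of $P_\theta^{n_0}$, and hence so is $\bar P$. On the event $\{\tilde Z(1)<v(\theta)/2\}$, the density of $\bar P$ is less than half that of $P_\theta^{n_0}$. Given $\theta$, this event therefore has probability at most $2u$.

**Upper bound for $\tilde Z(1/2)$.** By iterating the definition of dimension, $S\cap B(\theta',R)$ is covered by at most $\{4\max(1,R/r)\}^d$ balls of radius $r/2$. On each such ball, $v$ is at least the prior mass of that ball. Thus
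$$\int_{S\cap B(\theta',R)}\frac{\Pi(\mathrm d\theta)}{v(\theta)}\le\{4\max(1,R/r)\}^d . \tag{10}$$
Given $\theta$, the expectation of $\{L_0(\theta')/L_0(\theta)\}^{1/2}$ is
$$(1-h^2/2)^{n_0}\le e^{-n_0h^2/2}=\Pr\bigl(h\le\sqrt{2\xi/n_0}\bigr),$$
where $h=h(\theta,\theta')$ and $\xi$ is standard exponential. Fubini's theorem and (10) give
$$\mathrm E\,\frac{1\{\theta\in S\}\tilde Z(1/2)}{v(\theta)}\le\mathrm E\bigl[\{4\max(1,\sqrt{2\xi}/u)\}^d\bigr]\le\Bigl(\frac4u\Bigr)^d\{1+2^{d/2}\Gamma(1+d/2)\}\le2\Bigl(\frac{4\sqrt{d+2}}u\Bigr)^d .$$
The last step uses $\Gamma(1+x)\le\max(1,x)^x$.

**Combining the bounds.** Markov's inequality now gives, for $x\ge1$,
$$\Pr(\theta\in S,\ \Delta>\log x)\le2u+\frac4x\Bigl(\frac{4\sqrt{d+2}}u\Bigr)^d .$$
For $t\ge0$, take $u=e^{-t}$ and $x=4(4\sqrt{d+2})^de^{(d+1)t}$. The right side becomes $3e^{-t}$. Since $\int_0^\infty\min(1,3e^{-t})\,\mathrm dt=1+\log3$,
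$$\mathrm E(\Delta\,1\{\theta\in S\})\le(d+1)(1+\log12)+\tfrac d2\log(d+2)\le A_d/2 .\qquad\square$$

## Appendix B Proof of Proposition 1

**The model.** Fix an integer $J\ge2$ and let the integer $M$ be large. Put $b=4^{3M}$ and $n_0=2\cdot4^{2M}$. For levels $l=1,\dots,M$, put
$$w_l=4^{l-M}/2,\qquad k_l=n_0w_l=4^{M+l},$$
and let $F_l$ be the field with $2^{b/k_l}$ elements. Note that $b/k_l\ge4^M$.

A parameter consists of an integer $j\in\{1,\dots,J\}$ and, for each level $l$, a list of $j$ polynomials over $F_l$ of degree less than $2k_l$. Under $\Pi$, the integer $j$ is uniform, and given $j$ the polynomials are independent and uniform.

With probability $w_l$, an observation is a triple $(l,x,y)$ with $x$ uniform on $F_l$ and $y\in F_l^J$. The first $j$ entries of $y$ are the values of the level-$l$ polynomials at $x$. The others are independent and uniform. With the remaining probability, the observation is a blank symbol.

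**Its dimension.** Suppose two parameters have different lists at level $l$. Their Hellinger affinity conditional on that level is at most $2k_l/|F_l|$ if the lists have equal length, and at most $|F_l|^{-1/2}$ otherwise. Both bounds are at most $1/2$ for large $M$. If $l$ is the highest level at which the parameters differ, it follows that
$$w_l\le h^2\le 8w_l/3 .$$
The members of a ball of radius $2r$ thus agree at all levels with $w_l>4r^2$. Group them by their lists at the levels with $3r^2/8<w_l\le4r^2$. Each group has diameter at most $r$. There are at most two such levels, each with at most $2^{2bJ+1}$ lists. The dimension is therefore at most $d=5bJ$.

**The posterior.** Let $N_l$ count the historical observations at level $l$. Consider the event that $k_l/2\le N_l\le2k_l$ for all $l$ and that no $x$ is repeated within a level. By Chebyshev's inequality and a union bound, it fails with probability at most $\sum_l(4/k_l+2k_l^2/|F_l|)$, which tends to zero as $M\to\infty$. On this event, once $b\ge5J$,
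$$T:=\sum_lN_l\log|F_l|\ \ge\ \frac{b\log b}{12}\ \ge\ \frac{d\log d}{120J}.$$

Take densities relative to the law with uniform $y$. A parameter with lists of length $i$ then has likelihood $e^{iT}$ if it fits the historical data, and zero otherwise. The values of a uniform polynomial of degree less than $2k_l$ at up to $2k_l$ distinct points are independent and uniform. Given $i$, the prior probability of a fit is therefore $e^{-iT}$. With $z=(1-\alpha)T$ and true length $j$,
$$W(\alpha)=\frac{e^{-jz}}{J^{-1}\sum_{i=1}^Je^{-iz}} .$$
For $j\ge2$ we get $e^{-Jz}\le W(\alpha)\le Je^{-z}$. Since $T\ge1$, the limit (4) gives $\{z\ge u\}$ probability at most $Je^{J-u}$. Hence, as $M\to\infty$,
$$\liminf_{n\to\infty}\rho\Bigl(\frac{120Ju}{d\log d}\Bigr)\ge1-\frac1J-Je^{J-u}-o(1).$$
Choosing $J$, then $u$, and then $M$ large completes the proof. $\square$

## Appendix C Proof of inequality (9)

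We select distributions whose averaged powered likelihoods nearly factorize over the observations. Each observation then adds to the separation of $g_a$ from $g_1$.

We need one tail bound. Suppose $P$ and $P'$ have densities $f$ and $f'$, and both divergences between them are at most $v$. For $t>1$,
$$P\{\log(f/f')>t\}\le\frac v{t-1},\qquad P\{|\log(f/f')|>t\}\le\frac{2v}{t-1}. \tag{11}$$
Indeed, $f\log(f/f')-f+f'$ is nonnegative, integrates to $\mathrm{KL}(P\|P')$, and is at least $(t-1)f$ on the first event. For the lower tail, use $f\le f'$ there and exchange the two distributions.

**Step 1: separated points.** Because the dimension is infinite, for every $N'$ some ball of radius $2r$ cannot be covered by $N'$ balls of radius $r$. Greedy selection gives distributions $P_0,\dots,P_{N'}$ with pairwise distances in $(r,4r]$. In particular $r^2<2$. Put
$$n_0=\lceil K/r^2\rceil,\qquad H=16\beta(K+2).$$
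All pairwise divergences and squared distances are at most $16\beta r^2\le H/n_0$. Although $r$ and $n_0$ depend on $N'$, the constant $H$ does not.

Let $y_i=f_i/f_0$, $Q=P_0^{n_0}$ and $b=(1+a)/2$. For a set $I\subseteq\{1,\dots,N'\}$ of size $N\ge2$, let $\langle\cdot\rangle$ denote averaging over indices in $I$. With historical observations $X_1,\dots,X_{n_0}$, define
$$Z_s=\Bigl\langle\prod_{l}y_i(X_l)^s\Bigr\rangle,\qquad Y_s=\prod_l\bigl\langle y_i(X_l)^s\bigr\rangle,\qquad s\in\{a,b,1\}.$$

**Step 2: factorization.** We claim that, for every $\eta>0$, we can choose $N'$ and $I$ such that
$$\mathrm E_Q|Z_s-Y_s|\le\eta\qquad\text{for }s\in\{a,b,1\}. \tag{12}$$

For $M\ge e^2$, let $\phi_i=y_i^s1\{y_i\le M\}$. Define $Z_s'$ and $Y_s'$ with $\phi_i$ in place of $y_i^s$, and write $\mathrm E_0$ for expectation under $P_0$. We have $\mathrm E_0y_i^s\le1$, and by (11),
$$0\le \mathrm E_0(y_i^s-\phi_i)\le P_i(y_i>M)\le\frac H{n_0(\log M-1)} .$$
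Truncation therefore changes each of $Z_s$ and $Y_s$ by at most $H/(\log M-1)$ in $L^1(Q)$. Fix $M$ so that this is at most $\eta/3$.

From $y^s\ge1+s\log y$ we obtain $1-2H/n_0\le\mathrm E_0\phi_i\le1$. Also $(\phi_i-1)^2\le4M(\sqrt{y_i}-1)^2$, so $\mathrm E_0(\phi_i-1)^2\le4MH/n_0$. Hence the numbers $G_{ij}=\mathrm E_0\phi_i\phi_j\ge0$ satisfy, for all $i$ and $j$,
$$|G_{ij}-1|\le C/n_0,\qquad C=8MH .$$

Divide $[-C,C]$ into intervals of length at most $\varepsilon$. Color each pair $i\ne j$ by the three intervals containing $n_0(G_{ij}-1)$ for $s=a,b,1$. The number of colors depends only on $C$ and $\varepsilon$. By Ramsey's theorem (Ramsey, 1930), for any $N$ and any fixed number of colors, every coloring of the pairs of a sufficiently large set has an $N$-element subset whose pairs share one color. Take $N'$ that large and let $I$ be such a subset.

By independence,
$$\mathrm E_Q(Z_s'-Y_s')^2=\langle G_{ij}^{n_0}\rangle_{ij}-2\bigl\langle\langle G_{ij}\rangle_j^{n_0}\bigr\rangle_i+\langle G_{ij}\rangle_{ij}^{n_0}.$$
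If $G$ is one off-diagonal entry within $I$, then $\langle|G_{ij}-G|\rangle_j\le(\varepsilon+2C/N)/n_0$ for every $i\in I$. The map $x\mapsto x^{n_0}$ is $n_0e^C$-Lipschitz on $[0,1+C/n_0]$. Comparing each of the three averages with $G^{n_0}$ therefore bounds the display by $4e^C(\varepsilon+2C/N)$. Choosing $\varepsilon$ and $N$ to make this at most $\eta^2/9$ proves (12).

**Step 3: reduction to one observation.** Let $\Pi$ be uniform on $I$. The law $\bar Q$ of $D_0$ has $Q$-density $Z_1$, and $\mathrm{KL}(\bar Q\|Q)\le H$ by convexity.

Put $\lambda_i=\sum_l\log y_i(X_l)$. Then $\mathrm E_Q(-\lambda_i)\le H$ and $\mathrm E_Q\lambda_i^+\le\mathrm E_Qe^{\lambda_i}=1$, so $\mathrm E_Q\lambda_i^-\le H+1$. Jensen's inequality gives $\log Z_s\ge-\langle\lambda_i^-\rangle$. Hence $Q(Z_s<e^{-t})\le(H+1)/t$ for all $t>0$.

Let $\mathcal E$ be the event that all three ratios $Y_s/Z_s$ lie in $[1/2,2]$. By (12) and the data processing inequality, respectively,
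$$Q(\mathcal E^c)\le3\Bigl(\frac{H+1}t+2\eta e^t\Bigr),\qquad \bar Q(\mathcal E^c)\le\frac{H+\log2}{\log\{1/Q(\mathcal E^c)\}} .$$
For fixed $K$, we can thus make $\bar Q(\mathcal E^c)$ arbitrarily small by taking $t$ large and then $\eta$ small.

Direct calculation gives $\mathrm E\{\sqrt{W(a)}\mid D_0\}=Z_b/\sqrt{Z_aZ_1}\le1$. Define $\bar P=\langle P_i\rangle$, $w_i=\mathrm dP_i/\mathrm d\bar P$ and $v_s=\langle w_i^s\rangle$. Splitting according to $\mathcal E$ and using the product form of $Y_s$,
$$\mathrm E\sqrt{W(a)}\le\bar Q(\mathcal E^c)+4\,\mathrm E_Q\bigl(Y_b\sqrt{Y_1/Y_a}\bigr)=\bar Q(\mathcal E^c)+4\Bigl(\int\frac{v_b}{\sqrt{v_a}}\,\mathrm d\bar P\Bigr)^{n_0}. \tag{13}$$

**Step 4: the contribution of one observation.** We have $v_1=1$ and $v_b^2\le v_a\le1$. Therefore
$$1-\frac{v_b}{\sqrt{v_a}}\ge\frac{v_a-v_b^2}2=\frac14\Bigl\langle(w_iw_j)^a\bigl(w_i^{(1-a)/2}-w_j^{(1-a)/2}\bigr)^2\Bigr\rangle_{ij}. \tag{14}$$

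Let $\tau=256\beta+1$ and $E_{ij}=\{|\log w_i|\le2\tau,\ |\log w_j|\le2\tau\}$. By the mean value theorem, the term inside the average is at least $c_0(\sqrt{w_i}-\sqrt{w_j})^2$ on $E_{ij}$, where $c_0=(1-a)^2e^{-6\tau}$.

Outside $E_{ij}$, either $|\log w_i|>\tau$ or $|\log(f_i/f_j)|>\tau$. By convexity, both divergences between $P_i$ and $\bar P$ are at most $16\beta r^2$. So (11) gives
$$P_i(E_{ij}^c)\le64\beta r^2/(\tau-1)=r^2/4,$$
and the same holds for $P_j$. Since $(\sqrt{f_i}-\sqrt{f_j})^2\le f_i+f_j$, for $i\ne j$ we obtain
$$\int_{E_{ij}}(\sqrt{w_i}-\sqrt{w_j})^2\,\mathrm d\bar P\ge r^2-r^2/2=r^2/2 .$$

At least half of all ordered pairs have $i\ne j$. Integrating (14) thus gives
$$\int\frac{v_b}{\sqrt{v_a}}\,\mathrm d\bar P\le1-\gamma r^2,\qquad\gamma=c_0/16 .$$
Since $n_0r^2\ge K$, the last term of (13) is at most $4e^{-\gamma K}$. Choosing $\eta$ so that $\bar Q(\mathcal E^c)\le e^{-\gamma K}$ proves (9). $\square$
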